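# Minimax bounds for density estimation with limited memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density on $[0,1]^d$ is to be estimated under $\mathbb L^p$ loss, $1\le p<\infty$, by an algorithm that reads $n$ observations in $\kappa$ passes with $s$ bits of memory, $s$ being at least a power of $\log n$. We treat every class that is defined by bounds on moduli of smoothness of bounded order in $\mathbb L^\pi$ norms, $\pi\ge1$, and has some positive regularity in $\mathbb L^p$. Up to logarithmic factors, the minimax risk is the sum of the unconstrained minimax risk, an entropy number, and a modulus of continuity evaluated at $(\kappa ns)^{-1/2}$. One adaptive estimator attains this bound, in nearly linear time per pass. On Besov classes, optimal estimation may need polynomially more memory than the estimate occupies. For the roughest classes of unbounded densities, one pass needs nearly $n$ bits.

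**Keywords and phrases:** Density estimation, minimax risk, Besov spaces, data streams, memory constraints.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random variables with a common unknown density $f$ on $Q=[0,1]^d$. Given $p\in[1,\infty)$ and a set $\mathcal F\subset\mathbb L^p(Q)$ of densities, the minimax risk is
$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\big[\|\hat f-f\|_p^p\big]^{1/p}.$$
This benchmark ignores the cost of computing $\hat f$. We are interested in the risk $\mathcal R_{n,s,\kappa}(\mathcal F)$ obtained by restricting the infimum to *estimators with $s$ bits and $\kappa$ passes*. Such an estimator starts from a fixed state $M_{1,0}\in\{0,1\}^s$ and updates it in $\{0,1\}^s$ by
$$M_{q,t}=F_{q,t}(M_{q,t-1},X_t,\Xi),\qquad M_{q+1,0}=M_{q,n},\qquad q\le\kappa,\ t\le n .$$
It returns a function $\hat f=G(M_{\kappa,n},\Xi)\in\mathbb L^p(Q)$. The measurable maps $F_{q,t}$, $G$ are arbitrary, and $\Xi$ is a random seed, independent of the sample, that does not count as memory.

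Our starting point is the work of Sart [Sar21] on the Besov classes $\mathcal B^\alpha_{\pi,\infty}(R)$ of $[0,1]$. For $\alpha>1/\pi$, the densities are bounded and the rates go back to [DJKP96]. For $1/\pi-1/p<\alpha\le1/\pi$, they may be unbounded. Completing a lower bound of [Bir14], Sart proved that the optimal exponent is then the smaller of $\alpha/(1+2\alpha)$ and
$$\nu=\frac{\alpha-1/\pi+1/p}{1+\alpha-1/\pi}.\tag{1}$$
His estimator runs in nearly linear time in the first case, but takes about $n^{p/(p-1)}$ operations in the second. This raises the question of whether rough densities are intrinsically more expensive to estimate.

We show, for $1\le\pi\le p$, that they cost no extra time, up to logarithms, but may cost much more memory. Up to logarithmic factors, the constrained risk is
$$\mathcal R_n+s^{-\alpha}+(\kappa ns)^{-\nu/2}.$$
The exponent $\nu$ thus plays a role on the whole scale, bounded densities included. Where it governs $\mathcal R_n$, a rate optimal estimator with one pass needs nearly $n$ bits. This formula is an instance of our main result, which expresses $\mathcal R_{n,s,\kappa}(\mathcal F)$ through three quantities that involve no algorithmic constraint. It holds in any dimension, for every class described by moduli of smoothness under the mild condition (2) below.

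Streaming procedures for particular families of densities have long been available, see for instance [GM07], and [BOS24] for a survey of inference with limited memory. In one-pass regression, the memory needed by minimax estimators of smooth functions is studied in [QL22]. Gaps between the working memory and the size of the answer are known in parametric problems, see [GHPS26, WWD26] for recent examples. As far as we know, the trade-off has not been determined for spatially inhomogeneous classes of densities.

The closest rates come from a different constraint. When each observation is quantized on $l$ bits, $d=1$ and $\alpha>1/\pi$, a term $(n2^l)^{-\nu/2}$ appears in [ACST21]. A similar one appears under local privacy in [BDKS20]. A one-pass algorithm is a protocol in the sense of [ACST21] with $l=s$, but this only gives a lower bound with $2^s$ in place of $s$.

We borrow several ideas. Monitoring sampled items for a limited time, to find those of frequency above roughly $(ns)^{-1/2}$, is due to [DLM02]. Data-driven thresholds are used in [JLL04, RBRTM11], and the comparison of a shrinkage estimator with a modulus of continuity is in the spirit of [DJKP95]. Our lower bound rests on the needle problem of [LZ23, BGL+24], for which we give a short proof of the version we need.

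The minimax results are stated in Section 2. The estimator and the intermediate bounds are presented in Section 3, and Section 4 gathers the proofs.

## 2. Minimax results

### 2.1. Smoothness classes

An integer $r\ge1$ is fixed throughout, and inequalities between vectors are coordinatewise. For $\rho\in\{0,\dots,r\}^d$ and $h\in[0,1]^d$, the operator $\Delta_h^\rho$ takes the difference of order $\rho_i$ and step $h_i$ in each variable $x_i$. For $t\in(0,1]^d$ and $\pi\in[1,\infty]$, put
$$\omega_f(\rho,t,\pi)=\sup_{0\le h\le t}\|\Delta^\rho_h(f-1)\|_\pi ,$$
the difference being set to zero wherever it involves a point outside $Q$. Subtracting $1$ only matters for $\rho=0$, where we get $\|f-1\|_\pi$.

A *profile* is any function $W$ of $(\rho,t,\pi)$ with values in $[0,\infty]$. Let $\mathcal F(W)$ be the set of densities such that $\omega_f\le W$. A *smoothness class* is any union of sets $\mathcal F(W)$.

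Examples are the Hölder, bounded variation and Besov balls with $\pi\ge1$, when defined by differences along the axes. Anisotropy, dominating mixed smoothness and non-polynomial moduli are allowed, and so are intersections and bounds on $\|f-1\|_\infty$.

Let $\Pi_J$ be the orthogonal projection on the functions that are polynomial, of degree less than $r$ in each variable, on every dyadic cube of side $2^{-J}$. A smoothness class is *regular* if it has more than one element and if, for some $C_0,\alpha_0>0$,
$$\sup_{f\in\mathcal F}\|f-\Pi_Jf\|_p\le C_02^{-\alpha_0J}\quad\text{for all }J\ge0.\tag{2}$$
Inequality (2) holds whenever $\mathcal F$ is bounded in a space $\mathcal B^{\alpha_0}_{p,\infty}$, however small $\alpha_0\in(0,1)$ is.

### 2.2. The general bound

We need the entropy number
$$\mathcal E_s(\mathcal F)=\sup\Big\{\min_{i\ne i'}\|f_i-f_{i'}\|_p:\ f_1,\dots,f_{2^{s+1}}\in\mathcal F\Big\}$$
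and the modulus of continuity
$$\Omega(\mathcal F,\delta)=\sup\Big\{\|f-g\|_p:\ f,g\in\mathcal F,\ \sup_B\Big|\int_B(f-g)\Big|\le\delta\Big\},$$
where $B$ runs over the products of intervals. The distance in the constraint is equivalent to the Kolmogorov distance.

**Theorem 1.** *Let $p\in[1,\infty)$, let $\mathcal F$ be a regular smoothness class, and set*
$$\Phi=\mathcal R_n(\mathcal F)+\mathcal E_s(\mathcal F)+\Omega\big(\mathcal F,(\kappa ns)^{-1/2}\big).$$
*For $n$ large enough, all $\kappa\ge1$ and all $s\ge(\log n)^{2d+4}$,*
$$\frac{\Phi}{C(\log n)^\beta}\le\mathcal R_{n,s,\kappa}(\mathcal F)\le C(\log n)^\beta\,\Phi,$$
*where $\beta$ depends on $d,r$ only and $C$ does not depend on $n,s,\kappa$. The upper bound is attained by a deterministic estimator that depends on $n,s,\kappa,d,r$ only, and is computed in at most $C\kappa n(\log n)^\beta$ operations.*

The first two terms are expected: the sample is finite, and the answer must fit in the memory. The theorem says that there is exactly one further obstacle. It also says that adaptation to $\mathcal F$ and $p$ costs at most logarithmic factors. We have not tried to optimize $\beta$.

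### 2.3. Besov classes

Let $\alpha_i\in(0,r)$, $\pi_i\in[1,p]$ and $r_i=\lfloor\alpha_i\rfloor+1$ for $i\le d$, and let $(e_i)$ be the canonical basis. For $R>0$, denote by $\mathcal B(R)$ the set of densities such that
$$\|f-1\|_{\pi_i}\le R\quad\text{and}\quad\omega_f(r_ie_i,t,\pi_i)\le Rt_i^{\alpha_i}\quad\text{for all }i,t .$$
The effective parameters $\alpha,\pi$ are given by
$$\frac1\alpha=\sum_i\frac1{\alpha_i},\qquad\frac1\pi=\sum_i\frac{\alpha}{\alpha_i\pi_i}.$$
We define $\nu$ by (1), and
$$\tau=\alpha-\frac1\pi+\frac1p,\qquad\sigma=\Big(\frac1\pi-\alpha\Big)_+,\qquad\psi=\min\Big\{\frac\alpha{1+2\alpha},\frac\tau{1+2\alpha-2/\pi+\sigma}\Big\}.$$

**Theorem 2.** *Suppose that $\tau>0$, and set $\phi=n^{-\psi}+s^{-\alpha}+(\kappa ns)^{-\nu/2}$. Then*
$$c\,\phi\le\mathcal R_{n,s,\kappa}(\mathcal B(R))\le C(\log n)^\beta\phi,$$
*with $c,C>0$ independent of $n,s,\kappa$. The lower bound holds for all $n,s,\kappa\ge1$. The upper bound holds in the range, and for the estimator, of Theorem 1. Moreover, $\mathcal R_n(\mathcal B(R))\ge cn^{-\psi}$.*

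When $d=1$, the class of [Sar21] lies between two classes $\mathcal B(R)$, by Lemma 5 of that paper. Taking $s=n$ and $\kappa=1$, we recover its rates for $\pi\ge1$, up to logarithms and in nearly linear time. The case $\pi<1$ is not treated here. For unconstrained anisotropic estimation of bounded densities on $\mathbb R^d$, see [GL14].

**Corollary 3.** *Suppose that $\tau>0$. Up to logarithmic factors, the minimax rate $n^{-\psi}$ can be reached on $\mathcal B(R)$ if and only if $s\ge n^{\psi/\alpha}$ and $\kappa s\ge n^{2\psi/\nu-1}$. With one pass, the necessary and sufficient memory is $n^\gamma$, where $\gamma$ is as follows.*

| Zone | $\gamma$ |
|---|---|
| $\alpha\ge p/\pi-1$ | $1/(1+2\alpha)$ |
| $\alpha<p/\pi-1$ and $\psi=\alpha/(1+2\alpha)$ | $2\psi/\nu-1$ |
| $\psi<\alpha/(1+2\alpha)$ and $\alpha>1/\pi$ | $1/(1+2\alpha-2/\pi)$ |
| $\psi<\alpha/(1+2\alpha)$ and $\alpha\le1/\pi$ | $1$ |

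*In the last three zones, $\gamma>\psi/\alpha$.*

Take for instance $d=1$, $p=2$, $\pi=1$, $\alpha=2/3$, and ignore logarithms. The minimax rate is $n^{-1/4}$, and an optimal estimate can be written on $n^{3/8}$ bits. Finding it in one pass takes $n$ bits. Finding it with $n^{3/8}$ bits takes $n^{5/8}$ passes.

A bound on the supremum norm changes the exponents, but does not remove the third term.

**Proposition 4.** *Suppose that $\tau>0$ and $\alpha<1/\pi$. Theorem 2 holds for $\{f\in\mathcal B(R):\|f-1\|_\infty\le R\}$, with $\nu$ replaced by $\alpha\pi/p$ and $\psi$ by $\min\{\alpha/(1+2\alpha),\alpha\pi/p\}$.*

## 3. Estimation procedure

From now on, $c,C$ are positive constants that do not depend on $n,s,\kappa$ or on the parameter $b$ below. The letter $L$ stands for a quantity $C(\log n)^\beta$, with $\beta$ depending on $d,r$. All three may vary between occurrences. For a finite family $(a_I)$, we denote by $a_k^*$ the $k$-th largest of the $|a_I|$, and set $a_k^*=0$ if there are fewer than $k$ terms. We write $P(I)=\int_If$.

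### 3.1. Collection of partitions

We use tensor products of the piecewise polynomial bases of [Alp93]. Let $\mathcal P_l$ be the space of functions on $[0,1]$ that are polynomial of degree less than $r$ on each dyadic interval of length $2^{-l}$. Let $(\varphi_{0,m})_{m\le r}$ and $(\varphi_{1,m})_{m\le r}$ be orthonormal bases of $\mathcal P_0$ and of its orthogonal complement in $\mathcal P_1$.

A *level* is a vector $j\in\mathbb N^d$, and direction $i$ is *active* if $j_i\ge1$. The level determines a partition of $Q$ into $N=\prod_i\ell_i^{-1}$ boxes with sides $\ell_i=2^{-(j_i-1)_+}$, called its *cells*.

A *layer* is a pair $\lambda=(j,m)$ with $m\in\{1,\dots,r\}^d$. Let $\varphi_\lambda$ be the function whose restriction to each cell is obtained from $\prod_i\varphi_{\min(j_i,1),m_i}(x_i)$ by translating and rescaling the variables. Then $|\varphi_\lambda|\le K$ for some $K=K(d,r)\ge1$. Put
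$$\theta_I=\int_If\varphi_\lambda,\qquad f_\lambda=N\sum_I\theta_I\varphi_\lambda\mathbb 1_I,$$
the dependence of $\theta_I$ on $\lambda$ being implicit. The sum of the $f_\lambda$ over the layers of level at most $j$ is the projection of $f$ on $\bigotimes_i\mathcal P_{j_i}$. Since $\sum_{k\le N}1/k\le1+\log N$, any family $(a_I)$ satisfies
$$\Big\|N\sum_Ia_I\varphi_\lambda\mathbb 1_I\Big\|_p\le K(1+\log N)\max_{k\le N}\,Na_k^*\,(k/N)^{1/p}.\tag{3}$$

We set $J=\lceil(\log n)^2\rceil$ and retain the $\Gamma=(r(J+1))^d$ layers with $\max_ij_i\le J$.

### 3.2. Selection rule

Let $b\ge1$ be an integer, $\xi=(\log n)^3$ and $T_0=\min\{\kappa b,\lfloor n/2\rfloor\}$. The following steps are run in parallel for all retained layers and all scales $T\in\{T_0,2T_0,4T_0,\dots\}$ with $T\le n/2$.

1. The sample is cut into $\lfloor n/(2T)\rfloor$ consecutive blocks of length $2T$. The first $T_0$ observations of a block are its *probes*. Pass $q$ handles the probes whose rank in their block lies in $((q-1)b,qb]$.

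2. The cell $I$ of a probe is monitored during the second half of its block. We count the number $Z$ of these $T$ observations that fall in $I$. We also compute the sum $S$ of their values of $\varphi_\lambda$, each rounded towards zero to a multiple of $1/n$.

3. At the end of the block, we issue the *proposal* $(I,\tilde\theta)$, where
$$\tilde\theta=\frac{\operatorname{sign}(S)}T\Big(|S|-4K\sqrt{\xi(Z+\xi)}\Big)_+ .$$

Each layer has one list, shared by all scales and passes, in which its proposals are inserted one at a time. If a cell then appears twice, its entry with the smaller $|\tilde\theta|$ is removed. If the list has $b+1$ distinct cells, an entry with the smallest $|\tilde\theta|$ is removed.

Let $\hat\theta_I$ be the final value attached to $I$, or $0$ if $I$ is not in the list. The estimator is
$$\hat f=\sum_\lambda\hat f_\lambda,\qquad\hat f_\lambda=N\sum_I\hat\theta_I\varphi_\lambda\mathbb 1_I .$$
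Several scales are needed because $P(I)$ is unknown. A light cell is found only after many probes, but a short observation suffices for it. A heavy cell is found quickly, but has a large variance and must be observed for longer.

### 3.3. Risk bound

The following result needs no assumption on the density.

**Theorem 5.** *Let $n\ge4$. With probability at least $1-5\Gamma ne^{-\xi}$, for all retained layers and all their cells,*
$$|\hat\theta_I-\theta_I|\le\min\Big\{|\theta_I|,\ \theta^*_{b+1}+\frac{C\xi}{\sqrt{\kappa nb}}+C\xi\sqrt{\frac{P(I)}n}\Big\},\tag{4}$$
*where $C$ depends on $d,r$ only.*

### 3.4. Approximation

We compare (4) with lower bounds through simple objects. A *pattern* is a triple $z=(j,k,A)$ with $j\ne0$, $k\in\{1,\dots,N\}$ and $A\ge0$. It stands for $k$ bumps of height $A$ on cells of level $j$. Its *volume* is $V=k/N$ and its *size* is $|z|=AV^{1/p}$.

The pattern is *$W$-admissible* if $AV\le1$ and
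$$AV^{1/\pi}\prod_i\min\{1,t_i/\ell_i\}^{\rho_i}\le W(\rho,t,\pi)\tag{5}$$
for all $t,\pi$ and all $\rho$ that vanish in the inactive directions. Decreasing $k$ or $A$ preserves admissibility.

**Proposition 6.** *There is $c_0\in(0,1]$, depending on $d,r$, with the following property. Let $f\in\mathcal F(W)$, consider a layer of level $j\ne0$, and put $\bar\theta_k=k^{-1}\sum_{l\le k}\theta_l^*$. Then $(j,k,c_0N\bar\theta_k)$ is $W$-admissible for all $k\le N$.*

### 3.5. Minimax bound

A $W$-admissible pattern is *hidden* if $nA^2/N\le H$, where either $H=1$, or there is a $W$-admissible pattern $(j',k',H)$ with $j'\le j$ and volume at least $V$. In words, the class contains a background on which the bumps are below the sampling noise.

**Proposition 7.** *Let $\mathcal F$ be a regular smoothness class and $f\in\mathcal F(W)\subset\mathcal F$. Let $\Lambda$ be the supremum of $|z|$ over the $W$-admissible patterns that satisfy one of the conditions*

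*(i) $k\ge b$; (ii) $A/N\le(\kappa nb)^{-1/2}$; (iii) $z$ is hidden.*

*Then, for $n\ge4$, $\mathbb E_f[\|\hat f-f\|_p^p]^{1/p}\le L(\Lambda+n^{-1/2})$, where $L$ does not depend on $f$ or $W$.*

Each of the three conditions has a matching lower bound.

**Proposition 8.** *Let $\mathcal F\supset\mathcal F(W)$ and let $z$ be $W$-admissible. For all $n,s,\kappa\ge1$, with $c$ depending on $d,r,p$ only:*

*(a) $\mathcal E_s(\mathcal F)\ge c\min\{1,k/s\}^r|z|$.*

*(b) If $A/N\le\delta=(\kappa ns)^{-1/2}$, then $\Omega(\mathcal F,\delta)\ge c|z|$ and $\mathcal R_{n,s,\kappa}(\mathcal F)\ge c|z|$.*

*(c) If $z$ is hidden, then $\mathcal R_n(\mathcal F)\ge c|z|$.*

### 3.6. Computational statistics

At any time, at most $b$ cells are monitored per layer and scale, and each list has at most $b$ entries. A monitored cell or an entry is stored as $(I,Z,S,T)$, which takes $C(\log n)^2$ bits. The total memory is thus at most $Cb(\log n)^{2d+3}$. With
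$$b=\big\lfloor s/(\log n)^{2d+4}\big\rfloor,\tag{6}$$
it is at most $s$ for $n$ large enough.

Probes of the same block and pass that lie in the same cell share their counters. An observation therefore causes one search, and at most one proposal, per layer and scale. With balanced search trees, a pass takes at most $Ln$ elementary operations.

## 4. Proofs

### 4.1. Proof of Theorem 5

A layer has at most $\sum_TnT_0/(2T)\le n$ proposals. Consider one of them and write $w=P(I)$. Its probe is independent of the second half of the block. By Bernstein's inequality, with probability at least $1-4e^{-\xi}$,
$$|S-T\theta_I|\le K\big(\sqrt{2Tw\xi}+\xi\big),\qquad|Z-Tw|\le\sqrt{2Tw\xi}+\xi\le Tw/2+2\xi .$$
The first bound includes the rounding error, which is at most $T/n\le\xi/3$. It follows that
$$|S-T\theta_I|\le4K\sqrt{\xi(Z+\xi)}\le7K\big(\sqrt{Tw\xi}+\xi\big).$$
Hence $\tilde\theta$ lies between $0$ and $\theta_I$, and
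$$|\tilde\theta-\theta_I|\le14K\big(\sqrt{w\xi/T}+\xi/T\big).\tag{7}$$
We work on the event where this holds for all proposals. There, $|\hat\theta_I-\theta_I|\le|\theta_I|\le KP(I)$ for every cell.

Put $\delta_0=(nT_0)^{-1/2}\ge1/n$. If $P(I)<4\xi\delta_0$, the error is at most $4K\xi\delta_0$. A layer has at most $n$ other cells. For such a cell, of mass $w$, let $T$ be the largest scale not exceeding $nT_0w/(4\xi)$. It exists because this number is at least $\sqrt{nT_0}\ge T_0$.

Scale $T$ has at least $nT_0/(4T)\ge\xi/w$ probes, which are distinct observations. One of them falls in $I$ with probability at least $1-e^{-\xi}$. By maximality, $1/T\le4/n+8\xi\delta_0^2/w$. By (7), the resulting proposal satisfies
$$|\tilde\theta-\theta_I|\le C\xi\big(\sqrt{w/n}+\delta_0\big).$$

If $|\hat\theta_I|\ge|\tilde\theta|$, the same bound holds for $\hat\theta_I$. Otherwise, $I$ was at some time removed from a list of $b+1$ distinct cells whose entries were all at least $|\tilde\theta|$ in absolute value. Then $|\tilde\theta|\le\theta^*_{b+1}$. In both cases,
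$$|\hat\theta_I-\theta_I|\le\theta^*_{b+1}+C\xi\big(\sqrt{w/n}+\delta_0\big).$$
Finally, $\delta_0\le(\kappa nb)^{-1/2}+2/n$, and the term $2/n$ is absorbed because $\min\{|\theta_I|,1/n\}\le\sqrt{KP(I)/n}$. A union bound concludes. $\square$

### 4.2. Proof of Proposition 6

Write $A=c_0N\bar\theta_k$. Since $\sum_I|\theta_I|\le K$, we have $AV\le1$ when $c_0\le1/K$.

We use Whitney's inequality with the averaged modulus of smoothness (see Chapter 6 of [DL93]): for $1\le l\le r$ and $g\in\mathbb L^1([0,1])$,
$$\inf_{\deg g_0<l}\|g-g_0\|_1\le C\int_0^{1/l}\int_0^{1-lh}|\Delta_h^lg(x)|\,\mathrm dx\,\mathrm dh ,$$
the infimum being over polynomials. As $\varphi_{1,m}$ is bounded and orthogonal to these polynomials, $|\int g\varphi_{1,m}|$ obeys a bound of the same form.

Let $\rho$ vanish in the inactive directions. Since $j\neq0$, we have $\theta_I=\int_I(f-1)\varphi_\lambda$. Apply the rescaled bound successively in each direction with $\rho_i\ge1$, and bound the other factors of $\varphi_\lambda$ by their supremum. This gives
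$$|\theta_I|\le C\int_{0\le h\le\ell}\Big(\int_I|\Delta_h^\rho(f-1)|\Big)N\,\mathrm dh,$$
where $N\,\mathrm dh$ is a probability measure. By the inequalities of Hölder and Minkowski,
$$N\bar\theta_kV^{1/\pi}\le N^{1-1/\pi}\|(\theta_I)\|_{\pi}\le C\omega_f(\rho,\ell,\pi).$$

A first difference of step $mh$ is a sum of $m$ translates of the difference of step $h$. Therefore
$$\omega_f(\rho,\ell,\pi)\le\omega_f(\rho,t,\pi)\prod_i\lceil\ell_i/t_i\rceil^{\rho_i}.$$
As $\lceil\ell_i/t_i\rceil\le2/\min\{1,t_i/\ell_i\}$, inequality (5) holds for $c_0$ small enough. No constant depends on $\pi$. $\square$

### 4.3. Proof of Proposition 7

By (2), $\|f\|_p\le C$ and $\|f-\Pi_Jf\|_p\le C/n$. We always have $\|\hat f\|_\infty\le K^2\Gamma2^{dJ}$. Since $\xi=(\log n)^3$, the event on which (4) fails contributes at most $C/n$ to the risk.

Suppose that (4) holds. A layer of level $0$ has a single cell, so that $\theta^*_{b+1}=0$ and $\|\hat f_\lambda-f_\lambda\|_p\le Ln^{-1/2}$.

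Consider a layer of level $j\ne0$. The error $|\hat\theta_I-\theta_I|$ is at most $C\xi$ times the sum of
$$\min\{|\theta_I|,\theta^*_{b+1}\},\qquad\min\{|\theta_I|,(\kappa nb)^{-1/2}\},\qquad\min\{|\theta_I|,\sqrt{P(I)/n}\}.$$
Let $(a_I)$ be one of these families. By (3), and since $\Gamma\le L$, it suffices to show that $Na_k^*(k/N)^{1/p}\le L\Lambda$ for all $k$. As $a_k^*\le\bar\theta_k$, the pattern $(j,k,c_0Na_k^*)$ is $W$-admissible.

The first family vanishes if $N\le b$. Otherwise $a_k^*$ is constant for $k\le b+1$, so we may assume $k\ge b+1$, and (i) holds. For the second family, (ii) holds.

For the third, there are $k$ cells with $P(I)\ge n(a_k^*)^2$. Their union $E$ has volume $V$, and $\mathbb 1_E\in\bigotimes_i\mathcal P_{j_i}$. Hence
$$kn(a_k^*)^2\le\int_Ef=\sum_{\lambda'}\int_Ef_{\lambda'},$$
where the sum is over the layers of level $j'\le j$. One of them satisfies $\int_E|f_{\lambda'}|\ge kn(a_k^*)^2/\Gamma$. We mark the quantities attached to it with a prime.

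If $j'=0$, then $\int_E|f_{\lambda'}|\le K^2V$, and we put $H=1$. Otherwise, let $k'=\lceil VN'\rceil$ and $H=c_0N'\bar\theta'_{k'}$. The pattern $(j',k',H)$ is $W$-admissible and has volume at least $V$. The integral $\int_E|f_{\lambda'}|$ is at most $KVN'\bar\theta'_1$ if $k'=1$, and at most $Kk'\bar\theta'_{k'}\le2KVN'\bar\theta'_{k'}$ if $k'\ge2$.

In all cases, $nN(a_k^*)^2\le C\Gamma H$ for some $C\ge1$. The pattern $(j,k,c_0Na_k^*/\sqrt{C\Gamma})$ is therefore hidden. $\square$

### 4.4. Proof of Proposition 8

We first turn patterns into densities. Let $\chi$ and $\eta_0\ne0$ be infinitely differentiable functions with values in $[0,1]$. We take $\chi$ compactly supported in $(0,1)$ and equal to $1$ on $[1/8,7/8]$, and $\eta_0$ supported in $[1/4,1/2]$. Put $\eta=\eta_0-\eta_0(\cdot-1/4)$.

For a cell $I$ of level $j\ne0$, let $\chi_I$ and $\eta_I$ be the copies on $I$ of $\prod\chi(x_i)$ and $\prod\eta(x_i)$, the products being over the active directions. They vanish outside $I$. The positive and negative parts $\eta_I^\pm=(|\eta_I|\pm\eta_I)/2$ are smooth. At a given level they all have the same integral, and $\|\eta_I\|_p\ge cN^{-1/p}$.

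A *realization* of $(j,k,A)$ is a function $A\sum v_I$, where the sum is over at most $k$ distinct cells of level $j$ and $v_I\in\{\chi_I,\eta_I^+,\eta_I^-\}$.

**Lemma 1.** *There is $c_1\in(0,1/4]$, depending on $d,r$, such that if $u$ is the sum of two realizations of $W$-admissible patterns, then*
$$[u]=1+c_1\Big(u-\int u\Big)$$
*belongs to $\mathcal F(W)$ and satisfies $[u]\ge1/2+c_1u$.*

*Proof.* Let $v$ be a realization of a $W$-admissible pattern. Then $\int v\le AV\le1$, which gives the last assertion. Moreover $\|v-\int v\|_\pi\le2AV^{1/\pi}\le2W(0,t,\pi)$.

Let $\rho\ne0$ and $h\le t$. If $\rho_i\ge1$ in an inactive direction, then $\Delta_h^\rho v=0$. Otherwise, we use
$$\|\partial^{\rho'}v\|_\pi\le CAV^{1/\pi}\prod_i\ell_i^{-\rho'_i}\quad\text{for }\rho'\le\rho .$$
When $t_i\le\ell_i$, we bound the norm of the difference in direction $i$ by $h_i^{\rho_i}$ times that of the derivative of order $\rho_i$. When $t_i>\ell_i$, we bound it by $2^{\rho_i}$ times the norm of the function. By (5), $\|\Delta_h^\rho v\|_\pi\le CW(\rho,t,\pi)$, with $C$ depending on $d,r$. It remains to take $c_1$ small. $\square$

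The next lemma is Assouad's argument, with random locations. We denote by $\operatorname{TV}$ the total variation distance.

**Lemma 2.** *Let $z=(j,k,A)$ be $W$-admissible, and let $v$ be a fixed realization, possibly zero, of a $W$-admissible pattern. Let $I_1,\dots,I_k$ be distinct, possibly random, cells of level $j$, and let $y_1,\dots,y_k$ be independent uniform signs, independent of the cells. Put $f=[v+A\sum_l\eta_{I_l}^{y_l}]$, and let $f^{(l)}$ be obtained by reversing $y_l$.*

*Suppose that, for each $l$, the distance $\operatorname{TV}$ between the laws of an estimator $\tilde f$ under $f$ and $f^{(l)}$ has mean at most $1/2$. Then the maximal risk of $\tilde f$ on $\mathcal F(W)$ is at least $c|z|$.*

*Proof.* We have $f-f^{(l)}=\pm c_1A\eta_{I_l}$, and hence
$$\int_{I_l}|\tilde f-f|^p+\int_{I_l}|\tilde f-f^{(l)}|^p\ge cA^p/N .$$
Integrate with respect to the minimum of the two laws, whose mass is $1-\operatorname{TV}$, and average over the cells and signs. By symmetry, $\mathbb E\int_{I_l}|\tilde f-f|^p\ge cA^p/(4N)$. We then sum over $l$. $\square$

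The last lemma is a variant of Theorem 1.9 of [BGL+24], which improved on [LZ23]. Inequality (8) below is a form of their Lemma 1.1.

**Lemma 3.** *Let $U$ be the uniform law on a finite set $\mathcal Z$, let $\varepsilon\in[0,1/2]$, and put $U_\zeta=(1-\varepsilon)U+\varepsilon\delta_\zeta$, where $\delta_\zeta$ is the Dirac mass. An algorithm with $s$ bits and $\kappa$ passes reads independent variables $Z_1,\dots,Z_n$. Let $\mathcal L$ and $\mathcal L_\zeta$ be the laws of $(M_{\kappa,n},\Xi)$ when their common law is $U$ and $U_\zeta$ respectively. Then*
$$D:=\frac1{|\mathcal Z|}\sum_\zeta\operatorname{TV}(\mathcal L_\zeta,\mathcal L)\le(2\kappa ns\varepsilon^2)^{1/3}.$$

*Proof.* By conditioning on the seed, we may assume that the algorithm is deterministic. The vector $\mathbf M_t=(M_{q,t})_{q\le\kappa}$ is then a function of $\mathbf M_{t-1}$ and $Z_t$.

For $t\le t'\le n$, let $\iota(t,t')$ be the mutual information, under $U^{\otimes n}$, between $Z_t$ and $(\mathbf M_{t-1},\mathbf M_{t'})$. The vector $\mathbf M_{t-1}$ is a function of $\mathbf M_0,Z_1,\dots,Z_{t-1}$, and the $Z_t$ are independent. Therefore
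$$\iota(t,t')\le \mathrm I\big(Z_t;(\mathbf M_0,\mathbf M_{t'})\mid Z_1,\dots,Z_{t-1}\big).$$
By the chain rule, and since $(\mathbf M_0,\mathbf M_{t'})$ consists of $2\kappa s$ bits,
$$\sum_{t\le t'}\iota(t,t')\le2\kappa s\quad\text{for every }t'.\tag{8}$$

A sample of $U_\zeta$ can be generated as follows. Mark each time independently with probability $2\varepsilon$. Draw $Z_t$ from $(U+\delta_\zeta)/2$ if $t$ is marked, and from $U$ otherwise. Fix the marked times $t_1<\dots<t_m$, put $t_{m+1}=n+1$, and let
$$\mathcal T=(\mathbf M_0,\mathbf M_{t_1-1},\dots,\mathbf M_{t_{m+1}-1}).$$
This transcript contains the final state.

Consider an attainable value of $\mathcal T$. The input produces it if and only if each of the segments $[1,t_1),[t_1,t_2),\dots,[t_m,t_{m+1})$ maps the prescribed vector of states at its beginning to the prescribed vector at its end. Sufficiency follows by induction on the passes. Under $U^{\otimes n}$, the segments are thus independent given $\mathcal T$, and the conditional law of $Z_{t_l}$ depends only on $(\mathbf M_{t_l-1},\mathbf M_{t_{l+1}-1})$. Let $g_l$ be its density with respect to $U$.

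The likelihood ratio of the marked input with respect to $U^{\otimes n}$ is $\prod_l(1+|\mathcal Z|\mathbb 1_{Z_{t_l}=\zeta})/2$. That of $\mathcal T$ is its conditional expectation, namely $\prod_l(1+g_l(\zeta))/2$. For $x\ge0$,
$$-\log\frac{1+x}2\le\frac14x\log x-\frac34(x-1),$$
because both sides agree to first order at $1$ and $(1+x)^{-2}\le1/(4x)$. The Kullback divergence of the law of $\mathcal T$ under $U^{\otimes n}$, relative to its law under the marked input, therefore has a mean over $\zeta$ of at most
$$\frac14\sum_l\mathbb E\int g_l\log g_l\,\mathrm dU=\frac14\sum_l\iota(t_l,t_{l+1}-1).$$

We now average over the marks. A pair $(t,t')$ occurs in this sum with probability at most $4\varepsilon^2$ if $t'<n$, and at most $2\varepsilon$ if $t'=n$. By (8), the mean divergence is at most $\kappa s\varepsilon(2n\varepsilon+1)$. The convexity of $\operatorname{TV}$ and the inequalities of Pinsker and Jensen give
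$$D^2\le\kappa s\varepsilon(n\varepsilon+1/2).$$
A coupling of the inputs gives $D\le\min\{1,n\varepsilon\}$. Multiplying the two bounds yields $D^3\le\frac32\kappa ns\varepsilon^2$. $\square$

*Proof of (a).* Let $l\ge0$ be the smallest integer with $2^lk\ge12s$, and let $i$ be an active direction. By (5), the pattern $(j+le_i,2^lk,2^{-lr}A)$ is $W$-admissible. Its size is $2^{-lr}|z|\ge c\min\{1,k/s\}^r|z|$. We may therefore assume that $k\ge12s$.

The Varshamov–Gilbert lemma (Lemma 4.7 of [Mas07]) provides at least $e^{k/8}\ge2^{s+1}$ vectors $y$ of $k$ signs, any two of which differ in at least $k/4$ places. For fixed distinct cells, the densities $[A\sum_l\eta^{y_l}_{I_l}]$ are at mutual distances at least $c|z|$. $\square$

*Proof of (b).* Fix $k$ cells. The two densities $[2^{-d}A\sum_l\eta_{I_l}^\pm]$ differ by $c_12^{-d}A\sum_l\eta_{I_l}$. For a box $B$, the integral $\int_B\eta_I$ vanishes unless, in every active direction, an endpoint of the side of $B$ is interior to the side of $I$. This happens for at most $2^d$ cells, and $|\int_B\eta_I|\le1/N$ for each. Hence $\Omega(\mathcal F,\delta)\ge c|z|$.

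For the second assertion, replace $k$ by $\lceil k/2\rceil$ and $A$ by $A/6$. We apply Lemma 2 with $v=0$, the cells being drawn uniformly without replacement.

Fix $l$ and condition on the other cells and signs. Then $\zeta=(I_l,y_l)$ is uniform on a set $\mathcal Z$ of cardinality $2(N-k+1)\ge N$. Writing $\eta_\zeta=\eta_{I_l}^{y_l}$, we have $f=f_0+c_1A\eta_\zeta$, where $f_0\ge1/2$ does not depend on $\zeta$. The mean $\bar\eta$ of the $\eta_\zeta$ over $\mathcal Z$ satisfies $\bar\eta\le1/N$. Put
$$\varepsilon=\frac{2c_1A}N\le\frac\delta{12},\qquad h_\zeta=f_0+\frac N2\big(\eta_\zeta-(1-\varepsilon)\bar\eta\big)\ge0 .$$
Then
$$\int h_{\zeta'}\,U_\zeta(\mathrm d\zeta')=f_0+c_1A\eta_\zeta .\tag{9}$$
The $h_\zeta$ all have the same integral, so (9) shows that they are densities.

Take an estimator with $s$ bits and $\kappa$ passes. Add to its seed independent variables $Y_{t,\zeta'}$ with densities $h_{\zeta'}$, and run it on $X_t=Y_{t,Z_t}$. This is an algorithm with $s$ bits and $\kappa$ passes reading $Z_1,\dots,Z_n$. By (9), under $U_\zeta$ it has the same output law as the estimator under $f$.

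Both $(I_l,y_l)$ and $(I_l,-y_l)$ are uniform on $\mathcal Z$. By the triangle inequality and Lemma 3, the mean distance in Lemma 2 is at most $2D\le2(1/72)^{1/3}<1/2$. $\square$

*Proof of (c).* If $H=1$, take $v=0$ and any $k$ cells. Otherwise, let $v=H\sum\chi_{I'}$, the sum being over $k'$ cells of level $j'$. These contain at least $k$ cells $I$ of level $j$.

For a proportion at least $2^{-d}$ of these cells, $v=H$ on the support of $\eta_I$. Indeed, consider a direction that is active for $j'$, and hence for $j$. If $\ell'_i/\ell_i\le2$, all positions of $I$ in $I'$ are suitable. If $\ell'_i/\ell_i\ge4$, those in the middle half are. We replace $k$ by $\lceil2^{-d}k\rceil$ and use such cells.

In both cases, the densities of Lemma 2 are at least $c_1H$ on the support of $\eta_{I_l}$. Thus
$$\int\frac{(f-f^{(l)})^2}f\le\frac{c_1A^2}{NH}\le\frac1{4n}.$$
The Kullback divergence between the two laws of the sample is at most $1/4$. By Pinsker's inequality, Lemma 2 applies to every estimator. $\square$

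### 4.5. Proof of Theorem 1

Put $\delta=(\kappa ns)^{-1/2}$. The class contains a density $f\neq1$, and hence all the densities $1+t(f-1)$ with $t\in[0,1]$. The $\chi^2$ divergence of the one with $t=1/2+1/(4\sqrt n)$, relative to the one with $t=1/2$, is at most $1/(4n)$. The two-point bound gives
$$\mathcal R_n(\mathcal F)\ge cn^{-1/2}.\tag{10}$$

*Upper bound.* Define $b$ by (6), so that $1\le s/b\le L$. We bound the patterns of Proposition 7 with Proposition 8:

- In case (i), (a) gives $|z|\le L\mathcal E_s(\mathcal F)$.
- In case (ii), (b) applied to $(j,k,A\sqrt{b/s})$ gives $|z|\le L\Omega(\mathcal F,\delta)$.
- In case (iii), (c) gives $|z|\le C\mathcal R_n(\mathcal F)$.

We conclude with (10) and Section 3.6.

*Lower bound.* Clearly $\mathcal R_{n,s,\kappa}\ge\mathcal R_n$. Next, take $2^{s+1}$ elements of $\mathcal F$ at mutual distances at least $x$. For each value of the seed, the estimator has at most $2^s$ possible outputs. Half of the elements are therefore at distance at least $x/2$ from all of them. Averaging over the elements and the seed gives
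$$\mathcal R_{n,s,\kappa}(\mathcal F)\ge\mathcal E_s(\mathcal F)/4.\tag{11}$$

Now let $f,g\in\mathcal F$ satisfy $\sup_B|\int_B(f-g)|\le\delta$, and put $a_I=\int_I(f-g)\varphi_\lambda$. Each one-dimensional factor of $\varphi_\lambda\mathbb 1_I$ has variation at most $C$. It is thus, almost everywhere, a mixture of indicators of intervals with respect to a signed measure of total variation at most $C$. Hence $|a_I|\le C\delta$.

By (2), $\|f-g\|_p\le C/n+\sum_\lambda\|f_\lambda-g_\lambda\|_p$, the sum being over the retained layers. Those of level $0$ contribute at most $C\delta\le Cn^{-1/2}$.

Consider another layer and $k\le N$. One of $f,g$ has at least $\lceil k/2\rceil$ coefficients of absolute value at least $a_k^*/2$. By Proposition 6, for $c$ small, the pattern $(j,\lceil k/2\rceil,cNa_k^*)$ is admissible for a profile $W$ with $\mathcal F(W)\subset\mathcal F$, and satisfies $A/N\le\delta$. Proposition 8(b) and (3) give $\|f_\lambda-g_\lambda\|_p\le L\mathcal R_{n,s,\kappa}(\mathcal F)$. Summing and using (10), we get $\Omega(\mathcal F,\delta)\le L\mathcal R_{n,s,\kappa}(\mathcal F)$. $\square$

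### 4.6. Proof of Theorem 2

We have $\mathcal B(R)=\mathcal F(W)$, where $W$ is infinite wherever the definition imposes no bound. Since $r_i\ge\alpha_i$, a pattern is admissible if and only if
$$AV\le1\quad\text{and}\quad AV^{1/\pi_i}\le R\ell_i^{\alpha_i}\ \text{ for all }i.\tag{12}$$
For an inactive direction, the second condition is (5) with $\rho=0$. Raising it to the power $\alpha/\alpha_i$ and multiplying over $i$, we obtain
$$AV^{1/\pi}\le RN^{-\alpha},\qquad\text{that is,}\qquad|z|\le RN^{-\tau}k^{1/p-1/\pi}.\tag{13}$$
As $\pi\le p$, Proposition 6 and (3) give $\|f_\lambda\|_p\le C(1+\log N)N^{-\tau}$. Since $\Pi_Jf\to f$ in $\mathbb L^1$, summing over the layers proves (2) with $\alpha_0=\tau/2$. The class is therefore regular.

*Upper bound.* We bound $|z|$ in the three cases of Proposition 7, with $b$ given by (6).

In case (i), inequality (13) and $N\ge k$ give $|z|\le Rk^{-\alpha}\le Rb^{-\alpha}$.

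In case (ii), put $\mu=A/N\le(\kappa nb)^{-1/2}$. Inequality (13) can be written in either of the forms
$$A^{1+\alpha}V^{1/\pi}\le R\mu^\alpha,\qquad\mu N^{1+\alpha-1/\pi}k^{1/\pi}\le R.\tag{14}$$
If $\pi(1+\alpha)\ge p$, the first one gives
$$|z|\le C\mu^{\alpha/(1+\alpha)}\le C(nb)^{-\alpha/(2+2\alpha)}\le C\max\{b^{-\alpha},n^{-\alpha/(1+2\alpha)}\},$$
the last step being a weighted geometric mean. If $\pi(1+\alpha)<p$, then $1-\nu\ge\pi/p$, and the second one gives
$$|z|=\mu^\nu\big(\mu N^{1+\alpha-1/\pi}\big)^{1-\nu}k^{1/p}\le C\mu^\nu k^{1/p-(1-\nu)/\pi}\le C(\kappa nb)^{-\nu/2}.$$

In case (iii), note that $N\ge1/V$, so that every admissible pattern satisfies $A\le RV^{\alpha-1/\pi}$. This gives $|z|\le RV^\tau$ and, applied to the background, $H\le CV^{-\sigma}$. Eliminating $N$ between $nA^2\le NH$ and (13), we get
$$A^{1+2\alpha}V^{1/\pi}\le R(H/n)^\alpha.\tag{15}$$
Therefore
$$|z|\le C\min\big\{V^\tau,\ n^{-\alpha/(1+2\alpha)}V^{1/p-(\alpha\sigma+1/\pi)/(1+2\alpha)}\big\}.$$
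The two terms coincide at $V_0=n^{-1/(1+2\alpha-2/\pi+\sigma)}$. For $V\le V_0$ we use the first. On $[V_0,1]$ the second is monotone, and we bound it by its values at the endpoints. This gives $|z|\le Cn^{-\psi}$. Since $\psi<1/2$ and $s/b\le L$, the upper bound follows.

*Lower bound.* For $x\ge1$ we define two patterns in which all directions are active. Their sides are rounded down to powers of $2$, and in both cases $x\le N\le2^dx$.

- The *flat* pattern has sides $x^{-\alpha/\alpha_i}$, $k=N$ and $A=cx^{-\alpha}$. Its size is of order $x^{-\alpha}$.
- The *spike* has sides $x^{-(\alpha-1/\pi+1/\pi_i)/\alpha_i}$, $k=1$ and $A=cx^{1/\pi-\alpha}$. Its sides are at most $1$ because $\alpha-1/\pi+1/\pi_i\ge\tau>0$. Its size is of order $x^{-\tau}$.

Both satisfy (12) for $c$ small. The flat pattern with $x=s$ gives the term $s^{-\alpha}$, by Proposition 8(a) and (11). The spike with $x^{1+\alpha-1/\pi}=\sqrt{\kappa ns}$ gives the term $(\kappa ns)^{-\nu/2}$, by (b).

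The flat pattern with $x=n^{1/(1+2\alpha)}$ is hidden with $H=1$. The spike with $x=1/V_0$ satisfies $nA^2/N\le c^2x^\sigma$. It is hidden with $H=1$ if $\sigma=0$, and with itself as background if $\sigma>0$. By (c), $\mathcal R_n(\mathcal B(R))\ge cn^{-\psi}$. $\square$

### 4.7. Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* The two conditions are read from Theorem 2, so that $\gamma=\max\{\psi/\alpha,2\psi/\nu-1\}$. Observe that $\nu\ge\alpha/(1+\alpha)$ if and only if $\alpha\ge p/\pi-1$, and that this condition implies $\psi=\alpha/(1+2\alpha)$. This settles the first two zones. In the last two, $\psi/\alpha<1/(1+2\alpha)$, while $2\psi/\nu-1$ equals $1/(1+2\alpha-2/\pi)$ and $1$ respectively. $\square$

*Proof of Proposition 4.* Admissibility now also requires $A\le R$, so that $H\le C$. For such patterns and any $y>0$,
$$|z|\le C\big(A^yV^{1/\pi}\big)^{\min\{1/y,\pi/p\}}.$$
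In case (ii), we take $y=1+\alpha$ and use (14). This gives either $C\mu^{\alpha\pi/p}$ or $C\mu^{\alpha/(1+\alpha)}$, and the latter was bounded above. In case (iii), we take $y=1+2\alpha$ and use (15). Case (i) is unchanged.

For the lower bound, we keep the flat patterns. We replace the spike by the pattern with sides $x^{-\alpha\pi/(\alpha_i\pi_i)}$, rounded as before, $k=\lceil x^{1-\alpha\pi}\rceil$ and $A=c$. It is admissible for $c$ small, has $x\le N\le2^dx$, and has size of order $x^{-\alpha\pi/p}$. We apply Proposition 8(b) with $x=\sqrt{\kappa ns}$, and (c) with $x=n$ and $H=1$. $\square$

## References

[ACST21] Jayadev Acharya, Clément L. Canonne, Aditya Vikram Singh, and Himanshu Tyagi. Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078, 2021.

[Alp93] Bradley K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, 24(1):246–262, 1993.

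[BDKS20] Cristina Butucea, Amandine Dubois, Martin Kroll, and Adrien Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli*, 26(3):1727–1764, 2020.

[BGL+24] Mark Braverman, Sumegha Garg, Qian Li, Shuo Wang, David P. Woodruff, and Jiapeng Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.

[Bir14] Lucien Birgé. Model selection for density estimation with $\mathbb L_2$-loss. *Probability Theory and Related Fields*, 158:533–574, 2014.

[BOS24] Tomer Berg, Or Ordentlich, and Ofer Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.

[DJKP95] David L. Donoho, Iain M. Johnstone, Gérard Kerkyacharian, and Dominique Picard. Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B*, 57(2):301–369, 1995.

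[DJKP96] David L. Donoho, Iain M. Johnstone, Gérard Kerkyacharian, and Dominique Picard. Density estimation by wavelet thresholding. *The Annals of Statistics*, 24(2):508–539, 1996.

[DL93] Ronald A. DeVore and George G. Lorentz. *Constructive approximation*. Springer, 1993.

[DLM02] Erik D. Demaine, Alejandro López-Ortiz, and J. Ian Munro. Frequency estimation of internet packet streams with limited space. In *European Symposium on Algorithms*, pages 348–360, 2002.

[GHPS26] Sumegha Garg, Jabari Hastings, Chirag Pabbaraju, and Vatsal Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[GL14] Alexander Goldenshluger and Oleg Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 159:479–543, 2014.

[GM07] Sudipto Guha and Andrew McGregor. Space-efficient sampling. In *Artificial Intelligence and Statistics*, PMLR 2:171–178, 2007.

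[JLL04] Anatoli Juditsky and Sophie Lambert-Lacroix. On minimax density estimation on $\mathbb R$. *Bernoulli*, 10(2):187–220, 2004.

[LZ23] Shachar Lovett and Jiapeng Zhang. Streaming lower bounds and asymmetric set-disjointness. arXiv:2301.05658, 2023.

[Mas07] Pascal Massart. *Concentration inequalities and model selection*. Springer, 2007.

[QL22] Mingxue Quan and Zhenhua Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.

[RBRTM11] Patricia Reynaud-Bouret, Vincent Rivoirard, and Christine Tuleau-Malot. Adaptive density estimation: a curse of support? *Journal of Statistical Planning and Inference*, 141(1):115–139, 2011.

[Sar21] Mathieu Sart. Minimax bounds for Besov classes in density estimation. *Electronic Journal of Statistics*, 15(1):3184–3216, 2021.

[WWD26] Zeyu Wu, Zihao Wang, and Minghua Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
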